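# Isoperimetry of the Langevin Algorithm's Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed stepsize $\eta$, the Langevin algorithm converges to a biased law $\pi_\eta$ rather than to its target $\pi\propto e^{-f}$. When $f$ is convex, the target satisfies an isoperimetric inequality. Whether $\pi_\eta$ does too has remained open, since the known arguments need strong convexity. We prove that it does, for every convex $M$-smooth $f$ and every $\eta<2/M$. Up to universal factors, the Cheeger constant of $\pi_\eta$ equals the scale at which Lipschitz functions fluctuate under $\pi_\eta$. This extends E. Milman's theorem on log-concave measures to a chain that need be neither reversible nor log-concave at stationarity. The proof also handles projections and minibatches. As a consequence, we determine the warm-start mixing time for every convex potential, improving the diameter-based bound by up to a factor of the dimension $d$. We also show that $\pi_\eta$ and $\pi$ have comparable Poincaré constants when $\eta\lesssim 1/(M\sqrt d)$, and that this threshold is sharp. The main tool is a drift inequality whose Lyapunov function measures the distance to a set that moves over time.

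## 1 Introduction

Sampling from a density $\pi\propto e^{-f}$ is a basic step in Bayesian inference and private learning, and the Langevin algorithm is the standard way to do it with gradients. Each iteration takes a gradient step of size $\eta$ and adds Gaussian noise of variance $2\eta$. The iterates converge to a law $\pi_\eta$ that differs from $\pi$. The long-run behavior of the algorithm is therefore governed by a distribution with no closed form, about which little is known even for convex $f$.

The property most relevant to sampling is *isoperimetry*: one cannot split the distribution into two heavy parts along a light boundary. It implies a Poincaré inequality, concentration of all Lipschitz statistics, and fast mixing. For convex $f$, the isoperimetry of $\pi$ is well understood. Its Poincaré constant is bounded by the trace of the covariance [KLS95], and up to a logarithm by the top eigenvalue [Kla23]. A theorem of E. Milman identifies the constant up to universal factors: it is the squared scale at which Lipschitz functions fluctuate [Mil09, Mil10].

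Much less is known for $\pi_\eta$. Vempala and Wibisono [VW19] proved Rényi guarantees under the *assumption* that $\pi_\eta$ satisfies a log-Sobolev or Poincaré inequality. They verified it for strongly convex $f$, as do later treatments [Sri25, Nak26]. Altschuler and Talwar [AT22] highlighted the isoperimetry of $\pi_\eta$ as an open question. As a first step, they showed for convex $f$ that the distance to the minimizer has sub-exponential tails. They also determined the worst-case mixing time in terms of the diameter of the domain [AT23]. These results do not give an isoperimetric inequality. Moreover, they measure $\pi_\eta$ by its radius, which can exceed its extent in any one direction by a factor of $\sqrt d$.

The classical proofs do not carry over. Localization needs a log-concave density, and $\pi_\eta$ need not have one: the algorithm projected onto an interval has atoms at both endpoints. Milman's argument rests on the concavity of the isoperimetric profile, which is unavailable for the same reason. Arguments from the spectral theory of Markov chains usually need reversibility, which the algorithm lacks in general.

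Does convexity of $f$ alone give $\pi_\eta$ the isoperimetry of a log-concave measure?

### 1.1 Contribution

We answer this question affirmatively. Let $D$ be the *width* of $\pi_\eta$, the least distance by which every set of probability $1/2$ must be enlarged to reach probability $0.99$.

**Isoperimetry at every stable stepsize.** For every $\eta<2/M$, the law $\pi_\eta$ satisfies Cheeger's inequality with constant $O(D+\sqrt\eta)$ (Theorem 4.1). The hidden constant is universal. Without constraints the bound is optimal for every $f$, and the Poincaré constant is $\Theta(D^2)$. The theorem allows projections, and minibatches whose gradient noise is no larger than the injected noise. Similarly, Gaussian concentration of $\pi_\eta$ implies a log-Sobolev inequality (Corollary 4.2).

**Mixing times.** From a warm start, the unconstrained algorithm mixes in $\Theta(D^2/\eta)$ steps, for every convex potential. From a point at distance $R\gtrsim D$, it mixes in $O(RD/\eta)$ steps, which is tight in the worst case (Theorem 4.4). Diameter-based analysis gives $R^2/\eta$ in both cases.

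**A sharp threshold for inheriting the Poincaré constant.** If $\eta\lesssim1/(M\sqrt d)$, the Poincaré constants of $\pi_\eta$ and $\pi$ agree up to universal factors (Theorem 5.1). This threshold involves no condition number, and above it the conclusion fails (Theorem 5.2). As a corollary, we obtain an iteration bound for sampling from the log-concave target itself (Corollary 5.3).

### 1.2 Techniques

We treat a block of $k$ iterations as one Gaussian convolution of scale $s=\sqrt{2\eta k}$. Measure the probability of an event on the Gaussian quantile scale. Moving the starting point by $r$ lowers it by at most $r/s$, while enlarging the event by $r$ raises it by order $r/s$. The first fact is the shifted interpolation bound of Bok, Su and Altschuler [BSA24]. The second follows from Gaussian isoperimetry. Both have known analogues for diffusions [BL96, BGL15].

The main step turns concentration at one fixed confidence level into exponential tails. For each set $A$ of probability $1/2$, we construct another such set $A'$ with the following property: far from $A'$, the distance to $A$ after a block is smaller on average than the distance to $A'$ before it. This is a Foster–Lyapunov inequality in which the reference set changes with every block. It takes the place of concavity of the isoperimetric profile and, to our knowledge, is new. It needs only an approximately stationary reference measure, so it also compares $\pi_\eta$ with $\pi$.

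The last step, from exponential tails to isoperimetry, follows the semigroup strategy of Ledoux [Led11]. Milman-type theorems are also known under displacement convexity of entropy [GRS11] and for reversible chains on graphs with nonnegative curvature [Mün23]. Neither setting covers the Langevin algorithm.

### 1.3 Outline

§2 collects background. §3 develops the technique. §4 applies it to isoperimetry and mixing, and §5 compares $\pi_\eta$ with $\pi$. §6 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. All sets are Borel, and $A_r=\{x:\operatorname{dist}(x,A)\le r\}$. We write $\gamma_d$ for the standard Gaussian measure and $\Phi$ for the standard normal CDF. A measure $\mu$ is *$\beta$-warm* for $\nu$ if $\mu\le\beta\nu$.

### 2.1 Isoperimetry and concentration

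**Definition 2.1** (Cheeger and Poincaré inequalities). Let $\mu^+(A)=\liminf_{r\downarrow0}(\mu(A_r)-\mu(A))/r$. A probability measure $\mu$ satisfies *Cheeger's inequality with constant $\Lambda$* if, for all $A$,
$$\mu^+(A)\ge\min\{\mu(A),1-\mu(A)\}/\Lambda .$$
Its *Poincaré constant* $C_P(\mu)$ is the least constant such that $\operatorname{Var}_\mu g\le C_P(\mu)\,\mathbb E_\mu|\nabla g|^2$ for all Lipschitz $g$. Here $|\nabla g|$ is the local slope.

**Definition 2.2** (Width). Call $A$ *$\mu$-large* if $\mu(A)\ge1/2$. Let $\rho_\mu(v)$ be the least $r$ such that $\mu(A_r)\ge1-v$ for all $\mu$-large $A$. The *width* of $\mu$ is $D(\mu)=\rho_\mu(0.01)$.

Every probability measure on $\mathbb R^d$ has finite width, including those with disconnected support. So in general the width says nothing about isoperimetry.

**Lemma 2.3** (Classical facts).

(a) Cheeger's inequality with constant $\Lambda$ implies $C_P(\mu)\le4\Lambda^2$ [BH97].

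(b) Every 1-Lipschitz $g$ satisfies $\mu(|g-\mathbb E_\mu g|>r)\le C\exp(-cr/\sqrt{C_P(\mu)})$ [GM83].

(c) If $A$ is $\mu$-large and $g=\operatorname{dist}(\cdot,A)$, then $\mathbb E_\mu g^2\le2\operatorname{Var}_\mu g$ by Cauchy–Schwarz. Hence
$$D(\mu)^2\le200\sup_{g\text{ 1-Lipschitz}}\operatorname{Var}_\mu g\le200\min\{C_P(\mu),\operatorname{tr}\operatorname{Cov}\mu\}.$$

(d) If $\mu$ is log-concave, then $C_P(\mu)\lesssim D(\mu)^2$ [Mil09, Mil10] and $C_P(\mu)\lesssim\|\operatorname{Cov}\mu\|_{\rm op}\log(d+1)$ [Kla23].

### 2.2 Gaussian measures

We use three known results. The second is the composition theorem for Gaussian tradeoff functions, written in terms of events.

**Lemma 2.4** (Gaussian isoperimetry [Bor75]). If $E'$ contains the open $r$-neighborhood of $E$, then $\Phi^{-1}(\gamma_d(E'))\ge\Phi^{-1}(\gamma_d(E))+r$.

**Lemma 2.5** (Adaptive shifts [DRS22]). Let $Z_1,\dots,Z_k\sim\gamma_d$ and a random variable $\omega$ be independent. Let $W_j=Z_j+a_j$, where $a_j$ is a function of $(\omega,W_1,\dots,W_{j-1})$ with $|a_j|\le\alpha$. Then for every set $E$,
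$$\Phi^{-1}\big(\mathbb P((\omega,W)\in E)\big)\ge\Phi^{-1}\big(\mathbb P((\omega,Z)\in E)\big)-\alpha\sqrt k .$$

**Lemma 2.6** (Bounded perturbations [MS23]). Let $\xi$ take values in a set of diameter $r$, and let $Z\sim\gamma_d$ be independent of it. The law of $\xi+\sigma Z$ is the image of $\gamma_d$ under a $\sigma e^{r^2/(2\sigma^2)}$-Lipschitz map.

### 2.3 Langevin algorithms

Let $f=\frac1n\sum_if_i$, and let $f_B$ be the average of the $f_i$ over a batch $B$. We study
$$X_{k+1}=\Pi_{\mathcal K}\big(X_k-\eta\nabla f_{B_k}(X_k)+\sigma Z_{k+1}\big),\qquad\sigma=\sqrt{2\eta}. \tag{2.1}$$
The $Z_k\sim\gamma_d$ are independent, and the $B_k$ are independent uniform batches of a fixed size. Put $G=\sup_{x,B,B'}|\nabla f_B(x)-\nabla f_{B'}(x)|$. The classical algorithm has $\mathcal K=\mathbb R^d$ and full batches, so that $G=0$.

**Standing assumptions.** Each $f_i$ is convex and $M$-smooth on $\mathbb R^d$. The stepsize satisfies $0<\eta<2/M$ and $\eta G^2\le1$. Either $\mathcal K$ is compact and convex, or $\mathcal K=\mathbb R^d$ and $e^{-f}$ is integrable.

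The arguments of §3 and §4 use only the following structure, a variant of the contractive noisy iterations of [FMTT18].

**Definition 2.7** (CNI). A Markov kernel $P$ is a *CNI with noise $\sigma$* if both of the following hold.

1. $P(x,\cdot)$ is the law of $\psi(\phi_\omega(x)+\sigma Z)$. Here $\psi$ and all $\phi_\omega$ are 1-Lipschitz, $Z\sim\gamma_d$, and $\omega$ is an independent random index from a finite set.
2. Each $P(x,\cdot)$ is the image of $\gamma_d$ under a $\frac32\sigma$-Lipschitz map.

The second condition is automatic when $\omega$ is deterministic. Thus proximal steps on nonsmooth convex potentials are also CNIs.

**Lemma 2.8.** The iteration (2.1) is a CNI and has a unique stationary law $\pi_\eta$.

## 3 From width to isoperimetry

We first recall why the existing argument needs strong convexity, and then present ours. Proofs are in Appendix A.

### 3.1 Previous bounds, via strict contraction

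Take full batches, and suppose that the gradient step is $\theta$-Lipschitz. This step multiplies the Poincaré constant by at most $\theta^2$, and the noise adds at most $\sigma^2$. So
$$C_P(\mu P)\le\theta^2C_P(\mu)+\sigma^2 .$$
For strongly convex $f$ we have $\theta<1$, and iterating gives $C_P(\pi_\eta)\le\sigma^2/(1-\theta^2)$. For convex $f$ we have only $\theta=1$, and the bound after $k$ steps is $k\sigma^2$. The recursion cannot do better, because it also applies to $f=0$. A proof must use the fact that the chain is confined, although no single step shows it.

### 3.2 Dimension-free bounds, via moving sets

We express confinement through the width and use blocks whose scale $\sigma\sqrt k$ matches it. There are three steps.

#### 3.2.1 Gaussian comparison

**Lemma 3.1.** Let $P$ be a CNI, $k\ge1$ and $s=\sigma\sqrt k$. For all sets $A$, points $x,x'$ and $r\ge0$:

(a) $\Phi^{-1}(P^k(x,A))\ge\Phi^{-1}(P^k(x',A))-|x-x'|/s$;

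(b) $P^k(x,A_{|x-x'|})\ge P^k(x',A)$;

(c) $\Phi^{-1}(P^k(x,A_r))\ge\Phi^{-1}(P^k(x,A))+2r/(3s)$.

Part (a) is the bound of [BSA24] for two copies of the same dynamics, and we include its short proof. It implies
$$\mathrm{TV}\big(P^k(x,\cdot),P^k(x',\cdot)\big)\le|x-x'|/s. \tag{3.1}$$

#### 3.2.2 A drift inequality

**Definition 3.2** (Certificate). A probability measure $\mu$ is a *certificate at scale $s=\sigma\sqrt k$* if $\mu P^k(A_s)\ge0.99$ for every $\mu$-large $A$.

A stationary law is a certificate at every such scale above its width. However, a certificate need not be stationary. In §5 we use the target $\pi$.

**Lemma 3.3.** Let $\mu$ be a certificate at scale $s=\sigma\sqrt k$, and put $V_A=\exp(\operatorname{dist}(\cdot,A)/(2s))$. For every $\mu$-large $A$ there is a $\mu$-large $A'$ such that
$$P^kV_A\le\tfrac{15}{16}V_{A'}+3\quad\text{on all of }\mathbb R^d .$$

The set $A'$ consists of the starting points that reach $A_s$ with high probability. By Lemma 3.1(a), a block forgets a displacement of $2s$ from $A'$. By Lemma 3.1(b), it does not amplify any further displacement. We therefore gain $2s$ and pay $s$, and the difference outweighs the fluctuations allowed by Lemma 3.1(c).

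The set $A'$ may be unrelated to $A$. This does no harm, since it is again large and the inequality can be iterated. For every $j$ there is a $\mu$-large $A^{(j)}$ with
$$P^{jk}V_A\le(15/16)^j\,V_{A^{(j)}}+48. \tag{3.2}$$

#### 3.2.3 From tails to boundaries

**Lemma 3.4.** Let $\nu$ be stationary for a CNI with noise $\sigma$. For every set $E$ with $v=\min\{\nu(E),1-\nu(E)\}>0$,
$$\nu^+(E)\gtrsim\frac{v\log(1/v)}{\rho_\nu(v/4)+\sigma\sqrt{\log(1/v)}} .$$

Together, (3.2) and Lemma 3.4 give the following general statement. Our applications differ in the choice of certificate.

**Theorem 3.5.** Suppose a CNI has a stationary law $\nu$ and a certificate $\mu$ at scale $s$.

(a) If $g$ is 1-Lipschitz with median $m$ under $\mu$, then $\mathbb E_\nu\exp(|g-m|/(2s))\le96$.

(b) If $A$ is $\nu$-large, every $\mu$-median of $\operatorname{dist}(\cdot,A)$ is at most $Cs$. Moreover, $\rho_\nu(v)\lesssim s\log(1/v)$ for $v\le1/2$.

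(c) $\nu$ satisfies Cheeger's inequality with constant $Cs$.

## 4 Isoperimetry and mixing of Langevin algorithms

Throughout this section, $D=D(\pi_\eta)$ and $\Lambda=D+\sqrt\eta$.

### 4.1 Isoperimetry

**Theorem 4.1.** Under the standing assumptions, $\pi_\eta$ satisfies Cheeger's inequality with constant $C\Lambda$, and
$$D^2\lesssim C_P(\pi_\eta)\lesssim D^2+\eta .$$
If $\mathcal K=\mathbb R^d$, then $\Lambda\asymp D$, so $C_P(\pi_\eta)\asymp D^2\lesssim\operatorname{tr}\operatorname{Cov}\pi_\eta$.

*Proof.* Take the least $k\ge1$ with $s=\sigma\sqrt k\ge D$. Then $s\le D+\sigma$, and $\pi_\eta$ is a certificate at scale $s$. Apply Theorem 3.5 and Lemma 2.3(a,c).

If $\mathcal K=\mathbb R^d$, then $\pi_\eta$ is a convolution with $\mathcal N(0,\sigma^2I)$. Its first coordinate thus has density at most $1/\sigma$. Enlarging a half-space of probability $1/2$ shows that $D\ge0.49\sigma$. ∎

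Two examples explain the form of the theorem.

- For $f=0$, $\mathcal K=[0,1]$ and large $\eta$, the density of $\pi_\eta$ inside the interval is at most $1/\sigma$. So the term $\sqrt\eta$ in the Cheeger constant is needed under constraints.
- For $f_{1,2}(x)=(x\mp a)^2/2$, singleton batches and $\eta=1$, the law $\pi_\eta$ is the even mixture of $\mathcal N(\pm a,2)$. Its width is $O(1+a)$, but its Poincaré constant is exponential in $a^2$. So a bound on $\eta G^2$ is needed.

**Corollary 4.2.** Suppose $\rho_{\pi_\eta}(v)\le\Gamma\sqrt{\log(1/v)}$ for all $v\le1/8$. Then, with $v=\min\{\pi_\eta(E),1-\pi_\eta(E)\}$,
$$\pi_\eta^+(E)\gtrsim\frac{v\sqrt{\log(1/v)}}{\Gamma+\sqrt\eta}.$$
For compact $\mathcal K$, the hypothesis always holds with $\Gamma^2\lesssim\Lambda\operatorname{diam}\mathcal K$.

*Proof.* The first claim follows from Lemma 3.4. For the second, $\rho_{\pi_\eta}(v)$ is at most $\operatorname{diam}\mathcal K$, and at most $C\Lambda\log(1/v)$ by Theorem 3.5(b). Take the geometric mean. ∎

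This Gaussian-type isoperimetric inequality implies a log-Sobolev inequality with constant $O(\Gamma^2+\eta)$; see [Led99].

### 4.2 Mixing times

We first state the bound of Altschuler and Talwar, which needs no condition on $G$. They also treat unconstrained problems, by substituting a proxy for the diameter.

**Theorem 4.3** ([AT23]). For compact $\mathcal K$, the algorithm is within total variation $\varepsilon\le1/2$ of $\pi_\eta$ after $O(\lceil(\operatorname{diam}\mathcal K)^2/\eta\rceil\log(1/\varepsilon))$ steps.

Isoperimetry replaces one or both factors of the diameter by the width. The proof is in Appendix B.

**Theorem 4.4.** Let $\varepsilon\le1/2$.

(a) From a $\beta$-warm start, $\mathrm{TV}(X_k,\pi_\eta)\le\varepsilon$ for all $k\ge C\Lambda^2\log(\beta/\varepsilon)/\eta$.

(b) Suppose the ball of radius $R$ around $x$ is $\pi_\eta$-large. From $X_0=x$, the same holds for all
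$$k\ge C\,\frac{R\Lambda+\Lambda^2\log(1/\varepsilon)}{\eta}.$$

(c) For every $1\le k\le D^2/(200\eta)$, some $200$-warm start has $\mathrm{TV}(X_k,\pi_\eta)\ge1/4$.

For constant $\beta$ and $\varepsilon$, parts (a) and (c) match on every instance with $D\gtrsim\sqrt\eta$. This includes all unconstrained instances.

**Remark 4.5** (Tightness of (b)). Let $f(x)=\sqrt{1+x^2/\lambda^2}$ on $\mathbb R$, with $\lambda\ge1$ and $\eta\le c$. Then $\pi_\eta$ is symmetric, and $\Lambda\asymp\lambda$ by Theorem 5.1 below. Start at $x=R\ge\lambda$. Since $|f'|\le1/\lambda$, we have $X_k\ge R-k\eta/\lambda+\sqrt{2\eta k}\,N$ for a standard normal $N$. For $k\le R\lambda/(16\eta)$, this gives $\mathbb P(X_k\le0)<1/4$. Hence $\Omega(R\Lambda/\eta)$ steps are necessary.

## 5 Comparison with the target distribution

We now take $\mathcal K=\mathbb R^d$ and relate the width of $\pi_\eta$ to the target $\pi\propto e^{-f}$. Proofs are in Appendix C.

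### 5.1 Inheriting the Poincaré constant

**Theorem 5.1.** There is a universal $c_0>0$ such that, if $\eta^2M^2d+\eta G^2\le c_0$, then
$$C_P(\pi_\eta)\asymp C_P(\pi)\lesssim\|\operatorname{Cov}\pi\|_{\rm op}\log(d+1).$$

For an isotropic target and such a stepsize, the algorithm therefore mixes from a warm start in $O(\log(d+1)/\eta)$ steps. A bound in terms of the squared radius is at least of order $d/\eta$.

The stepsize restriction cannot be relaxed by more than a constant.

**Theorem 5.2.** For every $d$ there is a convex, $4$-smooth $f$ on $\mathbb R^{d+1}$ with $C_P(\pi)\lesssim1$ such that the full-batch algorithm satisfies
$$C_P(\pi_\eta)\gtrsim\frac{\eta^2d}{\log^2(\eta^2d)}\qquad\text{whenever } C/\sqrt d\le\eta\le c .$$

At larger stepsizes, then, $\pi_\eta$ still has the isoperimetry given by Theorem 4.1, but it can be much wider than $\pi$.

### 5.2 Sampling from log-concave targets

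**Corollary 5.3.** Use full batches, let $\varepsilon\le1/2$, and put $R^2=\mathbb E_\pi|X-x_0|^2$. Started from $x_0$ with
$$\eta=\frac{c\,\varepsilon}{M\sqrt d\,\log(2MR^2/\varepsilon)},$$
the algorithm satisfies $\mathrm{TV}(X_k,\pi)\le\varepsilon$ for some
$$k=\widetilde O\Big(M\sqrt d\,R\sqrt{C_P(\pi)}\,/\,\varepsilon\Big),$$
where $\widetilde O$ hides powers of $\log(2MR^2/\varepsilon)$.

Note that $C_P(\pi)\lesssim R^2$. For the same algorithm and class of targets, [DMM19] gives $O(MdR^2/\varepsilon^4)$ for an averaged iterate, and the bounds of [CEL+22] are quadratic in $MC_P(\pi)$. The comparison concerns the unadjusted algorithm only, since other samplers depend better on $\varepsilon$.

## 6 Discussion

Theorem 4.1 gives the analogue for $\pi_\eta$ of the trace bound of [KLS95]. We do not know whether the trace can be replaced, up to logarithms, by the top eigenvalue of $\operatorname{Cov}\pi_\eta$ at every stable stepsize.

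Theorem 5.2 locates the stepsize at which $C_P(\pi_\eta)/C_P(\pi)$ can begin to grow. The exact growth rate beyond that point remains open.

Finally, Lemma 3.3 uses only the three estimates of Lemma 3.1. It may therefore apply to other samplers with implicit stationary laws, such as unadjusted Hamiltonian Monte Carlo.

## References

[AT22] J. Altschuler, K. Talwar. Concentration of the Langevin Algorithm's stationary distribution. arXiv:2212.12629.

[AT23] J. Altschuler, K. Talwar. Resolving the mixing time of the Langevin Algorithm to its stationary distribution for log-concave sampling. *COLT*, 2023.

[BGL15] D. Bakry, I. Gentil, M. Ledoux. On Harnack inequalities and optimal transportation. *Ann. Sc. Norm. Super. Pisa*, 2015.

[BH97] S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.*, 1997.

[BL96] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

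[Bor75] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

[BSA24] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

[CEL+22] S. Chewi, M. Erdogdu, M. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

[DM17] A. Durmus, É. Moulines. Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. *Ann. Appl. Probab.*, 2017.

[DMM19] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

[DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.

[FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[GM83] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.

[GRS11] N. Gozlan, C. Roberto, P.-M. Samson. From concentration to logarithmic Sobolev and Poincaré inequalities. *J. Funct. Anal.*, 2011.

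[Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slicing of convex sets. *Ars Inveniendi Analytica*, 2023.

[KLS95] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[Led99] M. Ledoux. Concentration of measure and logarithmic Sobolev inequalities. *Séminaire de Probabilités XXXIII*, 1999.

[Led11] M. Ledoux. From concentration to isoperimetry: semigroup proofs. *Contemp. Math.* 545, 2011.

[Mil09] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 2009.

[Mil10] E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.*, 2010.

[MS23] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

[Mün23] F. Münch. Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality. Preprint, 2023.

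[Nak26] S. Nakakita. On sample complexity for covariance estimation via the unadjusted Langevin algorithm. arXiv:2601.21717.

[PW26] F. Pedrotti, P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. Preprint, 2026.

[Sri25] V. Srinivasan. Two-scale criteria for Poincaré and log-Sobolev inequalities with applications to Markov chain Monte Carlo. arXiv:2509.15410.

[TT90] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

[VW19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019; extended version arXiv:1903.08568.

## A Proofs for §2 and §3

### A.1 Proof of Lemma 3.1

Let $(X_j)$ be the chain started at $x$ and driven by $(\omega_j,Z_{j+1})_{j\ge0}$.

**(a)** We use the shifted interpolated process of [BSA24]. Set $\widetilde X_0=x'$ and, for $0\le j<k$,
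$$a_{j+1}=\frac{\phi_{\omega_j}(X_j)-\phi_{\omega_j}(\widetilde X_j)}{\sigma(k-j)},\qquad\widetilde X_{j+1}=\psi\big(\phi_{\omega_j}(\widetilde X_j)+\sigma(Z_{j+1}+a_{j+1})\big).$$
Since all the maps are 1-Lipschitz,
$$|X_{j+1}-\widetilde X_{j+1}|\le\Big(1-\frac1{k-j}\Big)|X_j-\widetilde X_j|.$$
By induction, $|X_j-\widetilde X_j|\le(1-j/k)|x-x'|$. Hence $|a_{j+1}|\le|x-x'|/(\sigma k)$ and $\widetilde X_k=X_k$.

Put $W_j=Z_j+a_j$. The variables $Z_1,\dots,Z_j$ can be recovered recursively from $\omega$ and $W_1,\dots,W_j$, so $a_{j+1}$ is a function of the latter. Let $F$ map the indices and noises to the $k$-th iterate started from $x'$. Then $F(\omega,Z)\sim P^k(x',\cdot)$, while $F(\omega,W)=X_k\sim P^k(x,\cdot)$. Apply Lemma 2.5 to $F^{-1}(A)$.

**(b)** Two chains driven by the same randomness stay within distance $|x-x'|$.

**(c)** We may assume that $A$ is closed. Put $\bar\sigma=\frac32\sigma$, and let $T$ be a $\bar\sigma$-Lipschitz map pushing $\gamma_d$ to $P(x,\cdot)$. For $k=1$, apply Lemma 2.4 to $T^{-1}(A)$.

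Assume the claim for $k$, for all sets and starting points. Define
$$h(y,r)=\Phi^{-1}(P^k(y,A_r)),\qquad E(r)=\{(z,w)\in\mathbb R^{d}\times\mathbb R:w\le h(T(z),r)\}.$$
Then $\gamma_{d+1}(E(r))=P^{k+1}(x,A_r)$. Take $(z,w)\in E(0)$ and any $(z',w')$, and let $\alpha=|z-z'|$ and $\beta=|w-w'|$. The induction hypothesis and then (b) give
$$h\big(T(z'),\bar\sigma\alpha+\bar\sigma\sqrt k\,\beta\big)\ge h(T(z'),\bar\sigma\alpha)+\beta\ge h(T(z),0)+\beta\ge w'.$$
Also $\alpha+\sqrt k\beta\le\sqrt{k+1}\sqrt{\alpha^2+\beta^2}$. So $E(r)$ contains the open $r/(\bar\sigma\sqrt{k+1})$-neighborhood of $E(0)$, and Lemma 2.4 completes the induction. ∎

### A.2 Proof of Lemma 2.8

Projections are 1-Lipschitz, and so are gradient steps on convex $M$-smooth functions when $\eta\le2/M$. For fixed $x$, the points $x-\eta\nabla f_B(x)$ lie in a set of diameter $\eta G$. Lemma 2.6 then gives the Lipschitz constant $\sigma e^{\eta G^2/4}\le\frac32\sigma$. So (2.1) is a CNI.

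By (3.1), the kernel is Feller and has at most one stationary law. For existence, by the Krylov–Bogoliubov theorem it suffices to show that the time-averaged laws are tight. This is clear for compact $\mathcal K$.

Otherwise $f$ has bounded sublevel sets and a minimizer $x^*$. Cocoercivity and convexity give
$$\mathbb E_x|X_1-x^*|^2\le|x-x^*|^2-\eta(2-\eta M)\big(f(x)-f(x^*)\big)+\eta^2G^2+\sigma^2d .$$
Telescoping bounds the time averages of $\mathbb Ef(X_j)$, which gives tightness. ∎

### A.3 Proof of Lemma 3.3

Let
$$A'=\{x:P^k(x,A_s)\ge0.98\}.$$
This set is closed by (3.1). Since $\mu P^k(A_s)\ge0.99$, Markov's inequality shows that it is $\mu$-large.

Fix $x$ and put $\ell=(\operatorname{dist}(x,A')-2s)_+$. Moving from $x$ toward a nearest point of $A'$, we find $y$ with $|x-y|=\ell$ and $\operatorname{dist}(y,A')\le2s$. Since $\Phi(2)<0.98$, Lemma 3.1(a) gives $P^k(y,A_s)\ge1/2$. Lemma 3.1(b) then gives $P^k(x,A_{s+\ell})\ge1/2$. Finally, Lemma 3.1(c) gives
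$$P^k(x,A_{s+\ell+r})\ge\Phi\big(2r/(3s)\big)\qquad\text{for all }r\ge0 .$$
Thus $\operatorname{dist}(X_k,A)$ is stochastically dominated by $s+\ell+\frac32sN_+$, where $N$ is standard normal.

We have $\mathbb Ee^{3N_+/4}=\frac12+e^{9/32}\Phi(\frac34)<1.53$ and $e^{\ell/(2s)}=\max\{1,e^{-1}V_{A'}(x)\}$. Therefore
$$P^kV_A(x)\le1.53\,e^{1/2}\max\{1,e^{-1}V_{A'}(x)\}\le\tfrac{15}{16}V_{A'}(x)+3.\qquad∎$$

### A.4 Proof of Lemma 3.4

Let $s=\sigma\sqrt k$, with $k$ chosen below, and put $h(x)=\Phi^{-1}(P^k(x,E))$. By stationarity, $\mathbb E_\nu\Phi(h)=\nu(E)\in(0,1)$. By Lemma 3.1(a), $h$ is therefore finite and $1/s$-Lipschitz.

Lemma 3.1(c) gives $\nu(E_r)\ge\mathbb E_\nu\Phi(h+2r/(3s))$. By Fatou's lemma,
$$\nu^+(E)\ge\frac{2}{3s}\,\mathbb E_\nu\Phi'(h). \tag{A.1}$$
The right side is unchanged when $h$ is replaced by $-h$. So we may assume $\mathbb E_\nu\Phi(h)=v\le1/2$.

Let $m$ be a median of $h$ and $\rho=\rho_\nu(v/4)$. Each of the sets $\{h>m+\rho/s\}$ and $\{h<m-\rho/s\}$ has measure at most $v/4\le1/8$. The bound on the second set gives $v\ge\frac78\Phi(m-\rho/s)$. Hence
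$$b:=m+\rho/s\le\Phi^{-1}(8v/7)+2\rho/s .$$
The bound on the first set gives $\mathbb E_\nu[\Phi(h)\mathbf 1_{h\le b}]\ge3v/4$.

The function $J=\Phi'/\Phi$ is decreasing and 1-Lipschitz, because $(\log\Phi)''\in(-1,0)$. Standard Gaussian tail estimates give a universal $c_1>0$ such that $J(\Phi^{-1}(8v/7))\ge c_1\ell$ for all $v\le1/2$, where $\ell=\sqrt{\log(1/v)}$.

Choose the least $k\ge1$ with $s\ge4\rho/(c_1\ell)$. Then $J(b)\ge c_1\ell/2$, so
$$\mathbb E_\nu\Phi'(h)\ge J(b)\,\mathbb E_\nu[\Phi(h)\mathbf 1_{h\le b}]\ge\tfrac38c_1v\ell .$$
Substitute this and $s\le\sigma+4\rho/(c_1\ell)$ into (A.1). ∎

### A.5 Proof of Theorem 3.5

**(a)** Let $A$ be $\mu$-large. Every $\mu$-large set meets any fixed ball of $\mu$-measure greater than $1/2$. So $\sup_jV_{A^{(j)}}(x)<\infty$ for each $x$. For any $T>0$, stationarity and (3.2) give
$$\mathbb E_\nu\min\{V_A,T\}\le\mathbb E_\nu\min\big\{(15/16)^jV_{A^{(j)}}+48,\ T\big\}.$$
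Letting $j\to\infty$ and then $T\to\infty$ yields $\mathbb E_\nu V_A\le48$. To conclude, note that $e^{|g-m|/(2s)}\le V_{\{g\le m\}}+V_{\{g\ge m\}}$, and both sets are $\mu$-large.

**(b)** Let $A$ be $\nu$-large and apply (a) to $g=\operatorname{dist}(\cdot,A)$. Since $g$ vanishes on $A$, we get $\frac12e^{m/(2s)}\le96$, so $m\lesssim s$. Markov's inequality gives $\nu(g>m+2s\log(96/v))\le v$, which bounds $\rho_\nu(v)$.

**(c)** Substitute (b) into Lemma 3.4, using $\sigma\le s$ and $v\le1/2$. ∎

## B Proof of Theorem 4.4

Write $\nu=\pi_\eta$.

**(a)** For bounded $g$, let $\bar g(y)=\mathbb Eg(\psi(y+\sigma Z))$. Gaussian integration by parts and Cauchy–Schwarz give $\sigma^2|\nabla\bar g(y)|^2\le\operatorname{Var}g(\psi(y+\sigma Z))$. Since $Pg=\mathbb E_\omega\,\bar g\circ\phi_\omega$ and each $\phi_\omega$ is 1-Lipschitz, it follows that $\sigma^2|\nabla Pg|^2(x)\le\operatorname{Var}_{P(x,\cdot)}g$.

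By the law of total variance,
$$\operatorname{Var}_\nu g\ge\operatorname{Var}_\nu Pg+\sigma^2\,\mathbb E_\nu|\nabla Pg|^2\ge\big(1+\sigma^2/C_P(\nu)\big)\operatorname{Var}_\nu Pg .$$
Theorem 4.1 and $\eta\le\Lambda^2$ now give $\operatorname{Var}_\nu P^kg\le e^{-ck\eta/\Lambda^2}\operatorname{Var}_\nu g$. For a $\beta$-warm $\mu$ and any set $E$, we have $|\mu P^k(E)-\nu(E)|^2\le\beta\operatorname{Var}_\nu P^k\mathbf 1_E$. This proves (a).

**(b)** Take $k_1=\max\{1,\lceil R\Lambda/\eta\rceil\}$ and $a=R/(\sigma\sqrt{k_1})$, so that $a^2\le R/\Lambda$. Let $\mu=P^{k_1}(x,\cdot)$.

Cauchy–Schwarz gives $\Phi(\Phi^{-1}(p)+a)^2\le e^{a^2}p$. So Lemma 3.1(a) yields $\mu(E)^2\le e^{a^2}P^{k_1}(x',E)$ whenever $|x-x'|\le R$. Integrating over this ball against $\nu$ gives
$$\mu(E)^2\le2e^{a^2}\nu(E)\qquad\text{for all }E .$$
In particular, $\mu\ll\nu$. Set $\beta=4e^{a^2}/\varepsilon$ and $E=\{d\mu/d\nu>\beta\}$. Then $\nu(E)\le\mu(E)/\beta$, so $\mu(E)\le\varepsilon/2$.

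Thus $\mu$ is within total variation $\varepsilon/2$ of the $2\beta$-warm law $\mu(\cdot\mid E^c)$. By (a), a further $C(\Lambda^2/\eta)(R/\Lambda+\log(1/\varepsilon))$ steps suffice.

**(c)** Here $s=\sigma\sqrt k\le D/10$. By the definition of $D$, some $\nu$-large $A$ has $\nu(A_{D/2})<0.99$. Let $B=\{x:P^k(x,A)\le1/4\}$. For $x\notin B$, Lemma 3.1(c) gives
$$P^k(x,A_{D/2})\ge\Phi\big(\Phi^{-1}(1/4)+10/3\big)>0.995 .$$
By stationarity, $0.01<\nu(B)+0.005$. So $\nu(\cdot\mid B)$ is $200$-warm. From this start, $\mathbb P(X_k\in A)\le1/4$, whereas $\nu(A)\ge1/2$. ∎

## C Proofs for §5

### C.1 The target is nearly stationary

Put $\delta^2=\eta^2M^2d+\eta G^2$. The next lemma says that the discretization error grows like a random walk, at $\delta$ times the scale of the injected noise. It uses the classical splitting of a stationary sum into a martingale and a telescoping term. For strongly convex $f$, a Wasserstein bias bound with the same scaling $\eta M\sqrt d$ is due to Pedrotti and Whalley [PW26]. The lemma is a finite-horizon version for convex $f$.

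**Lemma C.1.** If $\eta\le1/M$, then $W_2(\pi,\pi P^k)\lesssim\delta\sqrt{k\eta}$ for all $k\ge1$.

*Proof.* Write $b=\nabla f$. Let $dU_t=-b(U_t)\,dt+\sqrt2\,dW_t$ be the Langevin diffusion with $U_0\sim\pi$. Its semigroup is $e^{-tH}$, where $H\ge0$ is self-adjoint on $L^2(\pi)$ with Dirichlet form $\mathcal E(g)=\mathbb E_\pi|\nabla g|^2$. We apply these objects to vector fields coordinatewise. Since $1-e^{-z}\le z$,
$$\mathbb E|g(U_t)-g(U_0)|^2=2\langle g,(1-e^{-tH})g\rangle\le2t\,\mathcal E(g). \tag{C.1}$$
We also have $\mathbb E_\pi|b|^2=\mathbb E_\pi\operatorname{tr}\nabla^2f\le Md$ and $\mathcal E(b)\le M^2d$.

*Splitting the local error.* Let $u_j=U_{j\eta}$ and
$$e_j=\int_{j\eta}^{(j+1)\eta}\big(b(U_t)-b(u_j)\big)\,dt .$$
By (C.1), $\mathbb E|e_j|^2\le\eta\delta^2$. Define
$$h=\eta\,\chi(\eta H)\,b,\qquad\chi(z)=\frac{\int_0^1(1-e^{-tz})\,dt}{1-e^{-z}}\in[0,1],\quad\chi(0)=\tfrac12 .$$
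By the spectral theorem, $\mathbb E_\pi|h|^2\le\delta^2/M$ and $\mathcal E(h)\le\delta^2$. Moreover,
$$(e^{-\eta H}-1)h=\int_0^\eta(e^{-tH}-1)b\,dt .$$
Hence $\xi_j=e_j-h(u_{j+1})+h(u_j)$ has mean zero given the past up to time $j\eta$. By (C.1), $\mathbb E|\xi_j|^2\le(1+\sqrt2)^2\eta\delta^2\le6\eta\delta^2$.

*The coupling.* Run the algorithm from $X_0=U_0$, using the increments of $\sqrt2W$ as its noise. Let $\zeta_j=\nabla f_{B_j}(X_j)-b(X_j)$. Then $|\zeta_j|\le G$, and $\zeta_j$ has mean zero given the diffusion and the earlier batches. Put
$$\Delta_j=u_j+h(u_j)-X_j,\qquad g_j=b(u_j)-b(X_j).$$
Subtracting the two updates gives
$$\Delta_{j+1}=\Delta_j-\eta g_j-(\xi_j-\eta\zeta_j). \tag{C.2}$$
The last term is a martingale difference with second moment at most $7\eta\delta^2$.

*Long times.* Cocoercivity gives $\langle u_j-X_j,g_j\rangle\ge|g_j|^2/M$. Since $\eta\le1/M$,
$$|\Delta_j-\eta g_j|^2\le|\Delta_j|^2-\frac\eta M|g_j|^2+2\eta|h(u_j)||g_j|\le|\Delta_j|^2+\eta M|h(u_j)|^2 .$$
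Therefore $\mathbb E|\Delta_k|^2\le\delta^2/M+8k\eta\delta^2$, and so $\mathbb E|u_k-X_k|^2\lesssim\delta^2(1/M+k\eta)$. This proves the lemma when $k\eta M\ge1$.

*Short times.* Let $w_k=\|u_k-X_k\|_{L^2}$. Sum (C.2), apply (C.1) to $h(u_k)-h(u_0)$, and use $|g_j|\le M|u_j-X_j|$. This gives
$$w_k\le\eta M\sum_{j<k}w_j+C\delta\sqrt{k\eta}.$$
When $k\eta M\le1$, the discrete Grönwall inequality yields $w_k\lesssim\delta\sqrt{k\eta}$. ∎

### C.2 Proof of Theorem 5.1

Take $c_0\le1$, so that $\eta\le1/M$. By the Cramér–Rao inequality, every coordinate has variance at least $1/M$ under $\pi$. In particular, $\eta\le C_P(\pi)$.

**Upper bound.** Let $k_0=\lceil400\,C_P(\pi)/\eta\rceil$ and $s_0=\sigma\sqrt{k_0}$. Then $800\,C_P(\pi)\le s_0^2\lesssim C_P(\pi)$. For a $\pi$-large $A$, Lemmas 2.3(c) and C.1 give
$$\mathbb E_{\pi P^{k_0}}\operatorname{dist}(\cdot,A)^2\le4C_P(\pi)+C\delta^2s_0^2\le s_0^2/100,$$
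provided $c_0$ is small enough. By Markov's inequality, $\pi$ is a certificate at scale $s_0$. Theorem 3.5(c) and Lemma 2.3(a) give $C_P(\pi_\eta)\lesssim C_P(\pi)$.

**Lower bound.** By the proof of Theorem 4.1, $\pi_\eta$ is a certificate at some scale $s=\sigma\sqrt k\lesssim\sqrt{C_P(\pi_\eta)}$. We show that $s_0\lesssim s$, and may assume $s\le s_0$.

Apply Theorem 3.5(b) with the certificate $\pi$, together with Lemma 2.3(b). Every $\pi_\eta$-large set $B$ then satisfies
$$\pi(B_{Cs_0})\ge1-10^{-3}.$$
Now let $A$ be $\pi_\eta$-large, and use (3.2) with the certificate $\pi_\eta$. Take $B=A^{(j)}$ in the last display. For a suitable $j\asymp s_0/s$, we obtain $P^{jk}V_A\le49$ on a set of $\pi$-measure at least $1-10^{-3}$. Hence
$$\pi P^{jk}(A_{Cs})\ge1-2\cdot10^{-3}.$$
By Lemma C.1, $W_2(\pi,\pi P^{jk})\lesssim s\sqrt j\lesssim\sqrt{ss_0}$. So $\pi(A_r)\ge1-3\cdot10^{-3}$ for some $r\lesssim\sqrt{ss_0}$ that does not depend on $A$.

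Finally, let $E$ be $\pi$-large, let $g=\operatorname{dist}(\cdot,E)$, and let $m$ be a $\pi_\eta$-median of $g$. Taking $A=\{g\le m\}$ and $A=\{g\ge m\}$ shows that $\pi(|g-m|>r)\le0.006$. Since $g$ vanishes on $E$, this forces $m\le r$. Hence $D(\pi)\le2r$.

Lemma 2.3(d) now gives $s_0\lesssim D(\pi)\lesssim\sqrt{ss_0}$, so $s_0\lesssim s$. The covariance bound in the theorem is also Lemma 2.3(d). ∎

### C.3 Proof of Theorem 5.2

We first build a one-dimensional potential whose mean the algorithm shifts by order $\eta$. With $d$ copies, the normalized sum shifts by order $\eta\sqrt d$. We then let this sum control the range of one more coordinate.

**Step 1: a biased coordinate.** Let $\tau(y)=1+\epsilon\tanh y$, and define $u$ by $u'=(y+\tau')/\tau$. For a small universal $\epsilon>0$, we have $\frac12\le u''\le2$. The law $p\propto e^{-u}$ has mean zero, because $(\tau e^{-u})'=-ye^{-u}$.

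Let $p_\eta$ be the stationary law of $y^+=y-\eta u'(y)+\sqrt{2\eta}Z$. By strong convexity, its moments are bounded uniformly in small $\eta$, and $p_\eta\to p$ weakly [AT22, DM17]. We compute its mean to first order, as in [TT90].

Let $T$ be an antiderivative of $\tau$. Taylor's theorem and the identity $\tau'-\tau u'=-y$ give
$$\mathbb E\,T(y^+)-T(y)=-\eta y+\eta^2Q(y)+O\big(\eta^{5/2}(1+|y|^5)\big),$$
where $Q=\frac12\tau'u'^2-\tau''u'+\frac12\tau'''$ is bounded and continuous. The left side integrates to zero under $p_\eta$. So $\mathbb E_{p_\eta}y=\eta(\mathbb E_pQ+o(1))$.

Integration by parts gives $\mathbb E_pQ=\frac12\mathbb E_p[\tau'u'']>0$. Hence $\mathbb E_{p_\eta}y\ge c_2\eta$ for all $\eta\le c$, with $c_2>0$ universal.

**Step 2: the potential.** For $(x,y)\in\mathbb R\times\mathbb R^d$, put $S=d^{-1/2}\sum_iy_i$ and
$$f(x,y)=\sum_{i=1}^du(y_i)+w(x,S),\qquad w(x,S)=\tfrac12(x-S)_+^2+\tfrac12(-x-S)_+^2 .$$
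This function is convex and $4$-smooth.

Under $p^{\otimes d}$, the sum $S$ has mean zero, variance at most $2$, and bounded third absolute moment. Also $\int(1+x^2)e^{-w}dx\lesssim1+|S|^3$, and $\int e^{-w}dx\gtrsim1$ when $|S|\le2$. Therefore $e^{-f}$ is integrable and $\mathbb E_\pi x^2\lesssim1$.

By Prékopa's theorem, the $y$-marginal of $\pi$ is $\frac12$-strongly log-concave, so its Poincaré constant is at most $2$. For 1-Lipschitz $g$ we have $|g(x,y)-g(0,y)|\le|x|$, which gives $\operatorname{Var}_\pi g\le4+2\mathbb E_\pi x^2\lesssim1$. Lemma 2.3(c,d) yields $C_P(\pi)\lesssim1$.

**Step 3: the sum is shifted under $\pi_\eta$.** Take $\eta\le c<1/2$. By Theorem 4.1, $K=\sqrt{C_P(\pi_\eta)}$ is finite, so $\pi_\eta$ has all moments.

The term $w$ adds a nonnegative amount to the update of each $y_i$, and $y\mapsto y-\eta u'(y)$ is increasing. So, with the same start and noise, each $y_i$ stays above the one-dimensional chain of Step 1. That chain converges to $p_\eta$ in $W_1$. Starting from $\pi_\eta$, we conclude that
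$$\mathbb E_{\pi_\eta}S\ge m:=c_2\eta\sqrt d .$$
We choose the constant $C$ in the theorem so that $m\ge2$.

**Step 4: the last coordinate spreads out.** The update of $x$ is $x-\eta q+\sqrt{2\eta}Z$, where $q=(x-S)_+-(-x-S)_+$. Stationarity of $\mathbb Ex^2$ gives
$$\mathbb E[xq]=1+\tfrac\eta2\mathbb Eq^2\ge1.$$
By symmetry $\mathbb Ex=0$, so $\mathbb Ex^2\le K^2$. The function $Y=|x|-S$ is $\sqrt2$-Lipschitz, satisfies $|q|\le Y_+$, and has $\mathbb EY\le K-m$.

If $K>m/2$, we are done. Otherwise, Lemma 2.3(b) gives $\mathbb EY_+^2\lesssim K^2e^{-cm/K}$, and so
$$1\le(\mathbb E[xq])^2\le\mathbb Ex^2\;\mathbb EY_+^2\lesssim m^4e^{-cm/K}.$$
Thus $K\gtrsim m/\log m$. ∎

### C.4 Proof of Corollary 5.3

Here $\delta=\eta M\sqrt d$. Lemma 2.3 gives $C_P(\pi)\lesssim R^2$, and the Cramér–Rao inequality gives $d\le MR^2$. It suffices to prove a bound of $4\varepsilon$ and rescale.

**Mixing.** By Theorem 5.1, $\Lambda\lesssim\sqrt{C_P(\pi)}$. Apply Theorem 3.5(a) with the certificate $\pi$ to $g=|\cdot-x_0|$. This shows that a ball of radius $CR$ around $x_0$ is $\pi_\eta$-large.

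By Lemma 2.3(b), a sample from $\pi$ lies within $R+C\sqrt{C_P(\pi)}\log(1/\varepsilon)$ of $x_0$ with probability at least $1-\varepsilon$. Let $k$ be the least power of two exceeding
$$C\big(R\sqrt{C_P(\pi)}+C_P(\pi)\log(1/\varepsilon)\big)/\eta .$$
Theorem 4.4(b) gives $\mathrm{TV}(X_k,\pi_\eta)\le\varepsilon$ and $\mathrm{TV}(\pi P^k,\pi_\eta)\le2\varepsilon$.

**Bias.** Girsanov's theorem and (C.1) give
$$\mathrm{KL}(\pi\,\|\,\pi P)\le\tfrac14\int_0^\eta\mathbb E|b(U_t)-b(U_0)|^2dt\le\delta^2/4 .$$
So $\mathrm{TV}(\pi,\pi P)\le\delta$ by Pinsker's inequality. For every $j\ge1$, (3.1) and Lemma C.1 give
$$\mathrm{TV}(\pi P^j,\pi P^{2j})\le\frac{W_1(\pi,\pi P^j)}{\sigma\sqrt j}\lesssim\delta .$$
Summing over powers of two yields $\mathrm{TV}(\pi,\pi P^k)\lesssim\delta\log(2k)$.

For the stated stepsize, $\log(2k)\lesssim\log(2MR^2/\varepsilon)+\log(1/c)$. Hence $\mathrm{TV}(\pi,\pi P^k)\le\varepsilon$ when $c$ is small enough, and the triangle inequality gives $\mathrm{TV}(X_k,\pi)\le4\varepsilon$. ∎
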